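\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{Specification testing for regressions: the exact dimension reduction attainable by statistics of a given degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Many specification tests average a quadratic form in the residuals over projections of the $p$ predictors. The hope is to detect a departure that depends on $q$ unknown indices as if the dimension were $q$. We determine how far this hope can be met. Consider all tests based on polynomials of degree at most $2k$ in the residuals, with coefficients depending arbitrarily on the predictors. Their best separation rate against $q$-index departures of smoothness $s$ is $n^{-2s/(4s+d_k)}$, where
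\[
d_k=\min_{\max(1,\,2q-p)\le r\le q}\Big\{2q-r+\frac{r(p-2q+r)}{k}\Big\}.
\]
The rate improves by an explicit logarithmic factor when two integers $r$ attain the minimum. The upper and lower bounds match for all $p,q,k$ and all $s>0$. Since $d_1=p$, no quadratic statistic gains anything in rate from index structure. For a single index, $d_k=1+(p-1)/k$. We also construct a statistic with a closed form and no bandwidth. It detects every fixed direction of departure at the rate $n^{-1/2}$, and it comes arbitrarily close to the optimal exponent for its degree, simultaneously for all $q$ and $s$.

\section{Introduction}

A parametric regression model should be checked before inference is based on it. Let $Y$ be a real response and $X$ a predictor in $\RR^p$. The null model is
\begin{equation}\label{null}
Y=g(X,\theta)+\varepsilon,\qquad E(\varepsilon|X)=0 .
\end{equation}
Throughout, $g(x,\theta)=\theta^\top z(x)$ for a known vector of functions $z$, as in linear or polynomial regression. The errors may be heteroscedastic and their distribution is unknown.

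Local smoothing tests (H\"ardle and Mammen, 1993; Zheng, 1996) respond to oscillating departures. Suitably tuned, tests of this type detect departures of smoothness $s$ uniformly at the classical minimax rate $n^{-2s/(4s+p)}$. See Guerre and Lavergne (2002, 2005), and Sang, Lin and Zhu (2026) for a recent kernel-embedding counterpart. Global smoothing tests (Bierens, 1982; Stute, 1997) need no bandwidth and detect any fixed direction of departure at the rate $n^{-1/2}$. Their power is substantial in only a few directions, however (Escanciano, 2009).

Projection is the usual remedy for the $p$ in the exponent, and it is used in two ways. The first is to select directions from the data (Lavergne and Patilea, 2008; Guo, Wang and Zhu, 2016; Takeishi, 2026). Lavergne and Patilea (2008) showed that a maximum over directions is almost optimal against single-index alternatives. Selection requires an optimization over a parameter that is not identified under the null hypothesis. The second way is to average over directions (Escanciano, 2006; Lavergne and Patilea, 2012). Li and Zhu (2017) found that a Gaussian average of projected Zheng statistics loses its bandwidth and becomes
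\begin{equation}\label{LZ}
\frac1{n(n-1)}\sum_{i\ne j}\frac{\hat e_i\hat e_j}{\sqrt{1+\|x_i-x_j\|^2}},
\end{equation}
where the $\hat e_i$ are the residuals. They proposed \eqref{LZ} as a bridge between the two classes of tests: a closed-form global test that stays sensitive to oscillation and suffers little from the dimension. The theory offered for these averaged tests concerns alternatives of a fixed shape. It leaves open whether averaging reduces the dimension when the departure oscillates faster and faster, which is where the curse of dimensionality arises.

We answer this question for all quadratic statistics, and for all statistics of any even degree. For $1\le q\le p$ and $k\ge1$ put
\begin{equation}\label{dk}
d_k=\min_{\max(1,\,2q-p)\le r\le q}\Big\{2q-r+\frac{r(p-2q+r)}{k}\Big\},
\end{equation}
where $r$ is an integer. Let $\iota_k=1$ if two values of $r$ attain the minimum, and $\iota_k=0$ otherwise. Our main result, Theorem \ref{main}, is that
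\begin{equation}\label{rate}
\rho_n=\big\{n(\log n)^{\iota_k/(2k)}\big\}^{-2s/(4s+d_k)}
\end{equation}
is the exact separation rate of tests of degree at most $2k$ against $q$-index departures of smoothness $s$. In particular, for quadratic statistics single-index departures are as hard as unstructured ones. No choice of kernel, bandwidth, distribution of directions or design-dependent weights changes this. Averaging \emph{powers} of the projected criterion does reduce the dimension, and it attains \eqref{rate}. Theorem \ref{bridge} then shows that the bridge sought by Li and Zhu exists in higher degree. It is obtained by their device of Gaussian integration, with a scatter matrix in place of the distance in \eqref{LZ}.

Several of our tools have antecedents. He, Xu, Wu and Pan (2021) and Zhang, Wang and Shao (2023) use U-statistics for sums of powers to move between sum-type and maximum-type tests of a high-dimensional vector. Classifying tests by degree comes from the low-degree method in average-case complexity (Kunisky, Wein and Bandeira, 2019). That method has been applied to multi-index models in growing dimension; see Latourelle-Vigeant and Misiakiewicz (2026). Here the dimension is fixed and the link ranges over a smoothness class. The usual low-degree calculation bounds the mean of a polynomial and does not bound the power of a test based on it. Diakonikolas, Kane, Liu and Pittas (2025) and Hsieh et al.\ (2026) obtain power bounds in other problems. We bound power by combining a coupling with anti-concentration, as is done for noise sensitivity by Diakonikolas et al.\ (2010). To our knowledge, the rate \eqref{rate}, the lower bound for quadratic tests and the closed-form statistic are new.

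Section 2 describes the alternatives and constructs the statistics. Section 3 states the results under the null and the alternative hypotheses. Section 4 tabulates $d_k$, and Section 5 discusses the scope of the results. The conditions and all proofs are in the Appendix.

\section{Test statistic construction}

\subsection{Basic idea}

We observe an i.i.d.\ sample $\{(x_i,y_i)\}_{i=1}^n$. Let $\hat\theta_n$ be the least squares estimate and $\hat e_i=y_i-g(x_i,\hat\theta_n)$. Their population versions are $\theta^*$ and $e=Y-g(X,\theta^*)$. The law of $X$ is fixed and unknown. Its density need not be smooth or bounded away from zero.

Fix a constant $R$. Let $\cH_0$ be the set of laws satisfying \eqref{null} with $E(\varepsilon^2|X)\le R$. The alternatives have errors of the same kind and the form
\begin{equation}\label{alt}
Y=g(X,\theta)+\ell(B^\top X)+\varepsilon ,
\end{equation}
where $B$ is an unknown $p\times q$ matrix with $B^\top B=I_q$. The distance $\delta$ from the null model is given by
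\[
\delta^2=\min_{\theta'}E\{\ell(B^\top X)-g(X,\theta')\}^2 .
\]
Let $\cH_1(q,s,\rho)$ be the set of laws \eqref{alt} such that
\begin{equation}\label{class}
\delta\ge\rho,\qquad \|\ell\|_{H^s}\le R,\qquad \|\ell\|_\infty\le R,\qquad \|\ell\|_2\le R\delta .
\end{equation}
The norms are taken on $\RR^q$, and $\|\ell\|_{H^s}^2=(2\pi)^{-q}\int(1+\|t\|^2)^s|\hat\ell(t)|^2dt$. The last condition says that a fixed fraction of $\ell$ is seen by the design and is not absorbed by the null model. For large $R$ it holds for all high-frequency cosines on a bounded design, once the link is cut off outside the range of the index. The case $q=p$ imposes no index structure.

\begin{defn}
A sequence of tests has \emph{degree at most $2k$} if, for some fixed $N$, each test is a function of the predictors $x_1,\dots,x_n$, of a randomization $\omega$ independent of the data, and of the signs of $N$ polynomials in $(y_1,\dots,y_n)$ of degree at most $2k$. The coefficients of the polynomials are arbitrary measurable functions of $(x_1,\dots,x_n,\omega)$.
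\end{defn}

Residuals and wild bootstrap residuals are linear in the responses. Hence any statistic $\sum_{i,j}W_{ij}(x_1,\dots,x_n)\hat e_i\hat e_j$ gives a test of degree two, whether its critical value is computed from the predictors or from $N$ wild bootstrap samples. The statistics of Bierens (1982), Zheng (1996), Escanciano (2006), Lavergne and Patilea (2012) and Li and Zhu (2017) have this form, up to studentization; see Remark \ref{scope}.

Let $\{K_b\}$ be a measurable family of real, bounded, continuous, positive definite functions on $\RR^p$. One may think of $b$ as a projection together with a bandwidth. With $(X',e')$ an independent copy of $(X,e)$, the criterion for $b$ is
\[
Q_b=E\{ee'K_b(X-X')\}\ge0 .
\]
An oscillating index alternative makes $Q_b$ appreciable only on a small set of $b$, so the average of $Q_b$ dilutes the signal. We use instead
\begin{equation}\label{M}
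M=\int Q_b^k\,\Pi(db)
\end{equation}
for a $\sigma$-finite measure $\Pi$.

\subsection{Test construction}

For $u_1,\dots,u_k\in\RR^p$ define
\begin{equation}\label{mix}
w(u_1,\dots,u_k)=\int\prod_{a=1}^kK_b(u_a)\,\Pi(db).
\end{equation}
Let $\|w\|^2$ be the mean of $w^2$ when the $u_a$ are independent $N(0,2I_p)$ vectors. We call $w\ne0$ a \emph{mixture weight} if this norm is finite even after $K_b$ is replaced by $|K_b|$ in \eqref{mix}. The U-statistic that estimates \eqref{M} is
\begin{equation}\label{Vn}
V_n(w)=\frac{(n-2k)!}{n!}\sum\ \prod_{a=1}^k\hat e_{i_a}\hat e_{j_a}\ w(x_{i_1}-x_{j_1},\dots,x_{i_k}-x_{j_k}),
\end{equation}
where the sum is over distinct indices $i_1,j_1,\dots,i_k,j_k$. Taking $k=1$, $K_b(u)=\exp\{-(b^\top u)^2/2\}$ and $\Pi=N(0,I_p)$ gives \eqref{LZ}. We use two other weights.

The first has a closed form. Let $k\ge3p-2$, $0<\eta<1$ and $\gamma=(k-p+1-\eta)/2$. Let $\kappa_1,\dots,\kappa_p$ be the eigenvalues of the scatter matrix $S=\sum_au_au_a^\top$, and set
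\begin{equation}\label{closed}
w^\circ(u_1,\dots,u_k)=(\det S)^{-\gamma/2}\prod_{i<j}(\kappa_i+\kappa_j)^{-1/2},\qquad T_n=n^kV_n(w^\circ).
\end{equation}

\begin{lem}\label{closedform}
The function $w^\circ$ is a mixture weight. More precisely, for a constant $c>0$ and all nonsingular $S$,
\begin{equation}\label{rep}
w^\circ=c\iint\prod_{a=1}^k\exp\{-u_a^\top(A+A_0^\top A_0)u_a/2\}\,(\det A)^{(\gamma-p-1)/2}\,dA\,dA_0 ,
\end{equation}
where $A$ ranges over positive definite and $A_0$ over skew-symmetric $p\times p$ matrices.
\end{lem}

We calibrate $T_n$ by the wild bootstrap. Let $y_i^*=g(x_i,\hat\theta_n)+\omega_i\hat e_i$ with independent random signs $\omega_i$. Refit the model and compute $V_n^*$ and $T_n^*$ from the new residuals. The test rejects when $T_n$ exceeds the conditional $(1-\alpha)$-quantile of $T_n^*$. Since $w^\circ$ is homogeneous, the test involves no scale parameter.

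The second weight depends on $q$ and $s$ and attains \eqref{rate} exactly. For a $q$-dimensional subspace $\cV$ let $\cD(\cV,2)=\{\xi\in\RR^p:\|\xi\|<4\}$ and
\[
\cD(\cV,\lambda)=\{\xi:\lambda\le\|\xi\|<2\lambda,\ \dist(\xi,\cV)\le2\},\qquad\lambda=4,8,16,\dots
\]
Put $K_{\cV,\lambda}(u)=\int_{\cD(\cV,\lambda)}\cos(\xi^\top u)\,d\xi$ and $w_\lambda=E_\cV\prod_aK_{\cV,\lambda}(u_a)$, with $\cV$ uniformly distributed. With $L_n=\rho_n^{-1/s}$, define
\begin{equation}\label{wopt}
w_n^\dagger=\sum_{\lambda\le2L_n}\Big(\frac{L_n}{\lambda}\Big)^{k/4}\frac{w_\lambda}{\Lambda_k(\lambda)},\qquad
\Lambda_k(\lambda)=\lambda^{-k(d_k-q)}(\log\lambda)^{\iota_k},
\end{equation}
where $\lambda$ runs through $2,4,8,\dots$. This is a mixture weight with a finite measure $\Pi$.

\section{Asymptotic properties}

The numbers $p,q,k,s,\eta$ and $R$ are fixed as $n\to\infty$. Conditions (a) and (b) of the Appendix are assumed throughout.

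\subsection{Asymptotics under the null hypothesis}

\begin{thm}\label{nullthm}
\begin{enumerate}
\item For any sequence of mixture weights $w_n$, the statistic $n^kV_n(w_n)/\|w_n\|$ is bounded in probability, uniformly over $\cH_0$.
\item Fix a law in $\cH_0$ with $E(\varepsilon^2|X)>0$ almost surely. Then $T_n$ converges in distribution to a sum of multiple Wiener integrals of orders at most $2k$, whose distribution function is continuous. The conditional law of $T_n^*$ converges in probability to the same limit. Hence the bootstrap test has asymptotic level $\alpha$.
\end{enumerate}
\end{thm}

\subsection{Power study}

Put $c_*^2=E\exp(-\|X\|^2)$ and $R_0=4\pi^{p/4}/c_*$.

\begin{thm}\label{main}
Let $1\le q\le p$, $k\ge1$, $s>0$ and $R\ge R_0$, and let $\rho_n$ be given by \eqref{rate}.
\begin{enumerate}
\item If $0<\rho_n'=o(\rho_n)$, then every sequence of tests $\phi_n$ of degree at most $2k$ satisfies
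\[
\inf_{\cH_1(q,s,\rho_n')}E\phi_n\le\sup_{\cH_0}E\phi_n+o(1).
\]
This holds even if the law of $X$ is known.
\item For every $\alpha\in(0,1)$ there are constants $c_\alpha$ and $C_\alpha$ such that the test $\phi_n=1\{n^kV_n(w_n^\dagger)>c_\alpha\|w_n^\dagger\|\}$, which has degree at most $2k$, satisfies
\[
\limsup_n\,\sup_{\cH_0}E\phi_n\le\alpha,\qquad
\liminf_n\inf_{\cH_1(q,s,C_\alpha\rho_n)}E\phi_n\ge1-\alpha .
\]
\end{enumerate}
\end{thm}

\begin{rem}
Three cases of \eqref{dk} are
\[
d_1=p,\qquad d_k=1+\frac{p-1}{k}\ \ (q=1),\qquad d_k=q+\frac{q(p-q)}{k}\ \ (k\ge p-1).
\]
Thus every quadratic test has only trivial power against some single-index departure at any distance $o(n^{-2s/(4s+p)})$. For large $k$, the test pays for a fraction $1/k$ of the dimension $q(p-q)$ of the set of index spaces. If $q<p$, then $d_k>q$ and $d_k\to q$, so no fixed degree is rate optimal among all tests. The minimizing $r$ has a geometric meaning. The dominant contribution to the variance comes from pairs of index spaces that nearly share an $r$-dimensional subspace.
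\end{rem}

The next theorem concerns the closed-form test, which uses neither $q$ nor $s$.

\begin{thm}\label{bridge}
Let $k\ge3p-2$ and $0<\eta<1$. The bootstrap test based on $T_n$ has the following properties.
\begin{enumerate}
\item Let $Y=g(X,\theta)+\delta_n\ell(X)+\varepsilon$, where $\ell$ is a fixed bounded function outside the null model and $|\delta_n\ell|\le R$. The power tends to one whenever $\sqrt n\,|\delta_n|\to\infty$.
\item For every $1\le q\le p$ and $s>0$, the power tends to one uniformly over $\cH_1(q,s,\rho_n')$ whenever
\[
\rho_n'\,n^{2s/(4s+d_k+q\eta/k)}\to\infty .
\]
\end{enumerate}
\end{thm}

\begin{rem}
By Theorem \ref{main}, the exponent in part 2 is optimal for degree $2k$ up to the arbitrarily small term $q\eta/k$. With $k=3p-2$ and $\eta=1/3$ we have $d_k+q\eta/k\le4q/3$, whatever $p$ is. So a single global smoothing test detects oscillating $q$-index departures at least at the rate of a local smoothing test in dimension $4q/3$.
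\end{rem}

\section{Numerical illustration}

Table 1 evaluates \eqref{dk} for $p=8$, the largest dimension in the simulations of Li and Zhu (2017). The entries are values of the formula; we report no simulations. The last row passes through three regimes: $d_k=5+3/k$ for $k\le5$, $d_k=4+8/k$ for $5\le k\le7$, and $d_k=3+15/k$ for $k\ge7$. The logarithm in \eqref{rate} appears at $k=5$ and $k=7$.

\begin{table}[h]
\centering
\caption{The effective dimension $d_k$ for $p=8$.}
\begin{tabular}{c|cccccc}
\toprule
degree $2k$&2&4&8&12&16&44\\
\midrule
$q=1$&8&4.50&2.75&2.17&1.88&1.32\\
$q=2$&8&5.50&4.25&3.83&3.50&2.55\\
$q=3$&8&6.50&5.75&5.33&4.88&3.68\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussions}

The dimension reduction obtainable by averaging is determined by the degree of the statistic. This separates the two uses of projections described in the Introduction. Tests that select directions from the responses are not subject to the quadratic barrier, and averaged quadratic tests cannot escape it. This is compatible with the good performance of \eqref{LZ} at a fixed low frequency, because the barrier concerns the worst case over a smoothness class.

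The results concern rates for fixed $p$ and $k$, and the constants depend on both. Direct evaluation of \eqref{Vn} takes of order $n^{2k}$ operations, so practical use of $T_n$ would need an approximation, which we have not studied. The upper bounds use the last condition in \eqref{class}. The lower bound uses the freedom of the error law allowed by \eqref{null}: its errors are standard normal under the null hypothesis and slightly perturbed under the alternatives. Odd degrees and null models that are nonlinear in $\theta$ are not treated.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}
\setcounter{equation}{0}
\setcounter{lem}{0}

\begin{proof}[Proof of Lemma \ref{closedform}]
The product in \eqref{rep} equals $\exp\{-\tr(SA)/2-\tr(SA_0^\top A_0)/2\}$. Since $\gamma>p-1$, the integral over $A$ is the normalizing integral of a Wishart density, and equals a constant times $(\det S)^{-\gamma/2}$ (Muirhead, 1982, Theorem 2.1.11). In the integral over $A_0$ we may take $S$ diagonal. Then $\tr(SA_0^\top A_0)=\sum_{i<j}(\kappa_i+\kappa_j)(A_0)_{ij}^2$, and Gaussian integration gives the second factor in \eqref{closed}.

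If the $u_a$ are independent $N(0,2I_p)$, the eigenvalues of $S$ have density proportional to $\prod_i\kappa_i^{(k-p-1)/2}e^{-\kappa_i/4}\prod_{i<j}|\kappa_i-\kappa_j|$ (Muirhead, 1982, Section 3.2). Using $|\kappa_i-\kappa_j|\le\kappa_i+\kappa_j$ we get
\[
\|w^\circ\|^2\le C\Big(\int_0^\infty\kappa^{\eta/2-1}e^{-\kappa/4}d\kappa\Big)^p<\infty .
\]
The kernels in \eqref{rep} are positive, so $w^\circ$ is a mixture weight.
\end{proof}

\subsection*{Conditions and auxiliary lemmas}

Let $\varphi$ be the $N(0,I_p)$ density.
\begin{enumerate}
\item[(a)] The sample is i.i.d., $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)\le R$.
\item[(b)] The law $P_X$ of $X$ has a density $f$ with $(1+\|z(x)\|^4)f(x)\le C_0\varphi(x)$, and $E\{z(X)z(X)^\top\}$ is nonsingular.
\end{enumerate}
The inequality in (b) holds for every bounded density with bounded support when $z$ is bounded on the support. After a rescaling of $X$, it also holds for every nondegenerate normal design when $z$ is polynomial.

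Constants $c,C>0$ may depend on $p,q,k,s,\eta,R,z$ and $P_X$. All $O_p$ bounds are uniform over weights and over laws of the form $Y=g(X,\theta)+\Delta(X)+\varepsilon$ with $|\Delta|\le R$. For these laws $\|\theta^*-\theta\|\le C$ and $E\{ez(X)\}=0$. Therefore
\begin{equation}\label{basic}
E(e^2|X=x)f(x)\le C\varphi(x),\qquad\sqrt n(\hat\theta_n-\theta^*)=O_p(1).
\end{equation}
Let $H=L^2(\varphi)$. Regarded as a function of $2k$ points, a weight $w$ is an element of $H^{\otimes2k}$ with norm $\|w\|$. Formula \eqref{Vn} defines $V_n(W)$ for every $W\in H^{\otimes2k}$.

\begin{lem}\label{expansion}
(i) For a mixture weight $w$, with $\mu=n^kM/\|w\|$,
\[
n^kV_n(w)/\|w\|=\mu+O_p\big(1+\mu^{1-1/(2k)}\big).
\]
(ii) For $W\in H^{\otimes2k}$ we have $n^kV_n^*(W)=O_p(\|W\|)$. Under $\cH_0$ also $n^kV_n(W)=O_p(\|W\|)$.
\end{lem}

\begin{proof}
(i) Normalize $\|w\|=1$. Let $\mathbf K_b$ be the positive operator on $H$ with kernel $K_b(x-x')$. Put
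\[
\tau(b,b')=\tr(\mathbf K_b\mathbf K_{b'}),\quad\|h\|_b^2=\langle h,\mathbf K_bh\rangle,\quad\mathcal N(h)^{2k}=\int\|h\|_b^{2k}\,\Pi(db).
\]
Then $\iint\tau^k\,d\Pi\,d\Pi=1$ and $\mathcal N(h)^{2k}=\langle w,h^{\otimes2k}\rangle\le\|h\|^{2k}$.

For $J\subset\{1,\dots,2k\}$, let $w_J$ be obtained by integrating the $j$th argument of $w$ against $h_j\varphi$ for each $j\in J$. We claim that
\begin{equation}\label{contract}
\|w_J\|\le\prod_{j\in J}\mathcal N(h_j).
\end{equation}
Indeed, $\|w_J\|^2$ is an integral over $(b,b')$ of a product of $k$ factors, one for each pair of arguments. According as zero, one or two arguments of the pair are integrated, the factor is
\[
\tau(b,b'),\qquad\langle\mathbf K_bh_j,\mathbf K_{b'}h_j\rangle,\qquad\text{or}\qquad\langle h_j,\mathbf K_bh_{j'}\rangle\langle h_j,\mathbf K_{b'}h_{j'}\rangle .
\]
The second is at most $\|h_j\|_b\|h_j\|_{b'}\tau^{1/2}$ in absolute value, because $\mathbf K_b^{1/2}\mathbf K_{b'}^{1/2}$ has Hilbert--Schmidt norm $\tau^{1/2}$. Apply the Cauchy--Schwarz inequality to the third. The product is then at most $\tau^{(2k-|J|)/2}\prod_{j\in J}\|h_j\|_b\|h_j\|_{b'}$. H\"older's inequality with $2k$ equal exponents proves \eqref{contract}.

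Now substitute $\hat e_i=e_i-\sqrt n(\hat\theta_n-\theta^*)^\top z(x_i)/\sqrt n$ in \eqref{Vn}. This writes $V_n(w)$ as a finite combination, with $O_p(1)$ coefficients, of U-statistics $U$ with kernels $w\prod_{j=1}^{2k}A_j$. Each $A_j$ is either $e$ or a coordinate of $z(X)/\sqrt n$, evaluated at the $j$th observation. The term with all $A_j=e$ has coefficient one and mean $M$.

Put $h_j(x)=E(A_j|X=x)f(x)/\varphi(x)$. Then $\sqrt n\,\mathcal N(h_j)=\mu^{1/(2k)}$ if $A_j=e$, and $\sqrt n\,\mathcal N(h_j)\le\sqrt n\|h_j\|\le C$ otherwise. By \eqref{contract}, every term other than the one with all $A_j=e$ has $n^k|EU|\le C(1+\mu^{1/(2k)})^{2k-1}$. For every term, Hoeffding's decomposition, (b) and \eqref{basic} give
\[
n^{2k}\operatorname{Var}(U)\le C\sum_{|J|<2k}n^{|J|}\|w_J\|^2\le C(1+\mu^{1/k})^{2k-1}.
\]
Chebyshev's inequality proves (i).

(ii) The bootstrap residuals are
\[
\omega_ie_i-\omega_iz(x_i)^\top(\hat\theta_n-\theta^*)-z(x_i)^\top(\hat\theta_n^*-\hat\theta_n),
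\]
and $\sqrt n(\hat\theta_n^*-\hat\theta_n)=O_p(1)$. Expand as above. Now $\sqrt n\|h_j\|\le C$ for every factor, because $E(\omega_ie_i|x_i)=0$. The same is true for the original residuals under $\cH_0$. Use the Cauchy--Schwarz bound $\|W_J\|\le\|W\|\prod_{j\in J}\|h_j\|$ in place of \eqref{contract}.
\end{proof}

Let $\psi(x)=E(e|X=x)$, and let $\Psi(\xi)=E\{e\exp(-i\xi^\top X)\}$ be the Fourier transform of $\psi f$.

\begin{lem}\label{mass}
There are constants $c>0$ and $C_1\ge R^{1/s}$ with the following property. For a law in $\cH_1(q,s,\rho)$ with $\rho>0$, let $\cV_0$ be the column space of $B$. If $L\ge C_1\delta^{-1/s}$, then
\[
\int_{\|B^\top\xi\|\le L,\ \dist(\xi,\cV_0)\le1}|\Psi(\xi)|^2d\xi\ge c\,\delta^2 .
\]
\end{lem}

\begin{proof}
Use coordinates $t=B^\top x$ and $t'\in\cV_0^\perp$. Let $\ell_L$ be $\ell$ with the frequencies above $L$ removed, so that $\|\ell-\ell_L\|_2\le RL^{-s}$. Let $\chi$ be the characteristic function of the uniform law on the ball of radius $\epsilon\le1$ in $\cV_0^\perp$, with $\chi=1$ if $q=p$. Then $|\chi|\le1$ and $|1-\chi(t')|\le\epsilon\|t'\|$.

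The function $u(x)=\ell_L(t)\chi(t')$ has its Fourier transform supported in the domain of integration. By (b) and \eqref{class},
\[
\big[E\{u(X)-\ell(B^\top X)\}^2\big]^{1/2}\le C(L^{-s}+\epsilon\delta)\le\delta/2
\]
if $\epsilon$ is a small constant and $C_1$ is large. Since $E\{\psi(X)\ell(B^\top X)\}=E\psi^2(X)=\delta^2$, it follows that $\int\psi fu\ge\delta^2/2$. Also $\|u\|_2\le C\|\ell\|_2\le C\delta$. Plancherel's identity and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

The next lemma is the source of \eqref{dk}. For $q$-dimensional subspaces $\cV$ and $\cV'$, let $U$ be uniform on the unit sphere of $\cV$, and set
\[
\Gamma_\lambda(\cV,\cV')=E_U\exp\{-\lambda^2\dist(U,\cV')^2\},\qquad
\Gamma_\lambda^-(\cV,\cV')=\PP_U\{\lambda\dist(U,\cV')\le1\}.
\]

\begin{lem}\label{geometry}
Let $\cV$ be fixed and $\cV'$ uniform. For each $k\ge1$, uniformly in $\lambda\ge2$,
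\[
E(\Gamma_\lambda^-)^k\asymp E\Gamma_\lambda^k\asymp\Lambda_k(\lambda).
\]
\end{lem}

\begin{proof}
Let $\sigma_1\le\dots\le\sigma_q$ be the sines of the principal angles between $\cV$ and $\cV'$. In a suitable orthonormal basis of $\cV$, $\dist(t,\cV')^2=\sum_i\sigma_i^2t_i^2$. Put $\Xi=\prod_i\min\{1,(\lambda\sigma_i)^{-1}\}$. Then
\begin{equation}\label{Gam}
c\,\Xi\,1\{\sigma_1\le1/(4\lambda)\}\le\Gamma_\lambda^-\le3\Gamma_\lambda\le C\,\Xi\exp(-\lambda^2\sigma_1^2/2).
\end{equation}
For the last inequality, bound half of the exponent using $\sum_i\sigma_i^2U_i^2\ge\sigma_1^2$. The spherical average of the remaining factor is at most its average over the unit ball, which is at most $C\prod_i\int_{-1}^1\exp(-\lambda^2\sigma_i^2t^2/2)\,dt$. For the first inequality, consider the box given by $1\le t_1\le2$ and $|t_i|\le\min\{1,(2q\lambda\sigma_i)^{-1}\}$ for $i\ge2$. It lies in a fixed ball and has volume at least $c\,\Xi$. If $\sigma_1\le1/(4\lambda)$, each of its points satisfies $\lambda\dist(t/\|t\|,\cV')\le1$.

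The first $i_0=\max(0,2q-p)$ sines vanish. The others have joint density proportional to
\[
\prod_{i>i_0}\sigma_i^{|p-2q|}(1-\sigma_i^2)^{-1/2}\prod_{i_0<i<j}(\sigma_j^2-\sigma_i^2).
\]
This is the null law of canonical correlations (James, 1954), applied to the orthogonal complements when $2q>p$. Put $p_i=p-2q+2i-1$. The density is at most $C\prod_{i>i_0}\sigma_i^{p_i-1}(1-\sigma_i^2)^{-1/2}$. It is at least $c\prod_{i>i_0}\sigma_i^{p_i-1}$ on the set where $\sigma_i\le\sigma_{i+1}/2$ for all $i$.

Dropping the ordering and integrating the upper bound in \eqref{Gam} gives $E\Gamma_\lambda^k\le C\prod_{i>i_0}J_i$, where
\[
J_i=\begin{cases}
\lambda^{-p_i},&i=1\text{ or }p_i<k,\\
\lambda^{-k}\log\lambda,&i\ge2\text{ and }p_i=k,\\
\lambda^{-k},&i\ge2\text{ and }p_i>k.
\end{cases}
\]
The exponential factor in \eqref{Gam} is what gives $J_1=\lambda^{-p_1}$ for every $k$.

For the reverse inequality let $\epsilon_i=4^{i-q-2}$. In the three cases, restrict $\sigma_i$ respectively to $[\epsilon_i/\lambda,2\epsilon_i/\lambda]$, $[\epsilon_i/\lambda,2\epsilon_i]$ and $[\epsilon_i,2\epsilon_i]$. As $p_i$ is strictly increasing, these restrictions imply $\sigma_i\le\sigma_{i+1}/2$ and $\sigma_1\le1/(4\lambda)$. Integration gives $E(\Gamma_\lambda^-)^k\ge c\prod_{i>i_0}J_i$.

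Finally $\sum_{i_0<i\le r}p_i=r(p-2q+r)$. So the exponent of $1/\lambda$ in $\prod J_i$ is
\[
\min_{\max(1,i_0)\le r\le q}\{r(p-2q+r)+k(q-r)\}=k(d_k-q).
\]
A logarithm occurs exactly when $p_i=k$ for some $i$ with $\max(1,i_0)<i\le q$, that is, when the minimum is attained twice.
\end{proof}

We also use two published inequalities. First, if $T$ is a nonzero polynomial of degree at most $2k$ in any number of independent standard normal variables, then
\begin{equation}\label{CW}
\PP\{|T|\le t(ET^2)^{1/2}\}\le C_k\,t^{1/(2k)},\qquad t>0
\end{equation}
(Carbery and Wright, 2001). Second, for self-adjoint trace class operators $\mathbf Z_i$, independent random signs $\omega_i$ and an integer $t\ge1$,
\begin{equation}\label{NCK}
E\tr\Big(\sum_i\omega_i\mathbf Z_i\Big)^{2t}\le(2t)^t\tr\Big(\sum_i\mathbf Z_i^2\Big)^t .
\end{equation}
This is the noncommutative Khintchine inequality (Buchholz, 2001).

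\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{nullthm}]
Part 1 is contained in Lemma \ref{expansion}(ii). For part 2 we approximate by product kernels, as in Dynkin and Mandelbaum (1983).

Let $\sigma^2(x)=E(\varepsilon^2|X=x)$, and let $\mathbb G$ be an isonormal Gaussian process on $L^2(\sigma^2P_X)$. Write $h^\perp$ for $h$ minus its $L^2(P_X)$ projection on the null model. Take $W=h_1\otimes\dots\otimes h_{2k}$ with bounded $h_j$. By inclusion and exclusion over coinciding indices, $n^kV_n(W)$ is, up to a factor tending to one, a fixed polynomial in the sums
\[
n^{-|J|/2}\sum_i\hat e_i^{|J|}\prod_{j\in J}h_j(x_i),\qquad\emptyset\ne J\subset\{1,\dots,2k\}.
\]
For $J=\{j\}$ the sum is $n^{-1/2}\sum_i\varepsilon_ih_j^\perp(x_i)+o_p(1)$, and these sums converge jointly to the $\mathbb G(h_j^\perp)$. For $J=\{j,j'\}$ it converges in probability to $E(\sigma^2h_jh_{j'})$. For $|J|\ge3$ it tends to zero, because $\max_i|\hat e_i|=o_p(\sqrt n)$. The same expansions hold for the bootstrap with $\omega_i\varepsilon_i$ in place of $\varepsilon_i$, and Lindeberg's theorem applies conditionally.

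So for finite sums $W$ of such products, $n^kV_n(W)$ and its bootstrap version have the same limit $T(W)$. It is linear in $W$ and is a polynomial of degree at most $2k$ in $\mathbb G$. Its component of order $2k$ is the multiple Wiener integral of $W^\perp$, where $\perp$ is applied in every argument.

Choose finite sums $W_m\to w^\circ$ in $H^{\otimes2k}$. By Lemma \ref{expansion}(ii), the $T(W_m)$ are Cauchy in probability, and their limit $T_\infty$ is the limit in law of $T_n$ and, conditionally, of $T_n^*$. For Gaussian polynomials of bounded degree, convergence in probability implies convergence in $L^2$ (Janson, 1997, Theorem 6.12). Hence the component of order $2k$ of $T_\infty$ is the multiple integral of $(w^\circ)^\perp$.

This component is not zero. Indeed, take any nonzero $\psi\in L^2(P_X)$ orthogonal to $z$. The integral of $(w^\circ)^\perp\psi^{\otimes2k}$ under $P_X^{2k}$ is \eqref{M} computed with $e=\psi(X)$. It is positive because the Gaussian kernels in \eqref{rep} are strictly positive definite. So the symmetrization of $(w^\circ)^\perp$ does not vanish, and $T_\infty$ is not constant. Applying \eqref{CW} to $T(W_m)-t$ and letting $m\to\infty$ shows that $T_\infty$ has no atom at any $t$.
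\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 1]
We draw a random alternative and couple its responses with null responses so that every polynomial of degree at most $2k$ barely changes. Write $L=L_n$ and $a=2\rho_n'/c_*$, so that $a=o(\rho_n)$.

\medskip\noindent{\it Step 1: the random alternative.}
Let $B$ be uniform on $\{B:B^\top B=I_q\}$. Let $G$ be an independent centered stationary Gaussian field on $\RR^q$ whose spectral measure $\nu$ is the uniform probability on $\{L\le\|t\|\le2L\}$. Put
\[
\ell(t)=aG(t)\exp(-\|t\|^2/2),\qquad F_0(x)=\ell(B^\top x).
\]
First, $E\|\ell\|_{H^s}^2\le Ca^2L^{2s}\to0$. Next, fix $m>\max(q,2q/s)$. Taking $m$th moments shows that $\|\ell\|_m=O_p(a)$ and $\|\nabla\ell\|_m=O_p(aL)$. The Gagliardo--Nirenberg inequality gives
\[
\|\ell\|_\infty\le C\|\ell\|_m^{1-q/m}\|\nabla\ell\|_m^{q/m}=O_p(aL^{q/m})=o_p(\rho_n^{1/2}).
\]
For $t\ne t'$ the covariance of $G(t)$ and $G(t')$ tends to zero by the Riemann--Lebesgue lemma, and so does that of their squares. Computing variances given $B$ and using dominated convergence, we obtain
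\begin{gather*}
a^{-2}\|\ell\|_2^2=\pi^{q/2}+o_p(1),\qquad a^{-1}\int F_0z\,dP_X=o_p(1),\\
a^{-2}\int F_0^2\,dP_X=\int\exp(-\|B^\top x\|^2)\,dP_X+o_p(1)\ge c_*^2+o_p(1).
\end{gather*}
So with probability tending to one, $\delta\ge c_*a/2=\rho_n'$ and $\|\ell\|_2\le2\pi^{p/4}a\le R\delta$.

Let $\mathcal E$ be the event that \eqref{class} holds with $\rho=\rho_n'$ and that $\|\ell\|_\infty\le\rho_n^{1/2}$. We have shown that $\PP(\mathcal E)\to1$. Set $F=F_01_{\mathcal E}$.

For $\mathbf x=(x^1,\dots,x^m)$ write $F_{\mathbf x}=F(x^1)\cdots F(x^m)$. Given finite measures $P_1,\dots,P_m$ on $\RR^p$ with product $\mathbf P$, let $\Theta(P_1,\dots,P_m)$ be the norm of the positive operator $\int F_{\mathbf x}\otimes F_{\mathbf x}\,d\mathbf P$, acting on square integrable functions $Z$ of $(B,G)$. By duality,
\begin{equation}\label{Theta}
\Theta(P_1,\dots,P_m)=\sup_{EZ^2\le1}\int\{E(ZF_{\mathbf x})\}^2d\mathbf P
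=\sup_{\int h^2d\mathbf P\le1}E\Big(\int hF_{\mathbf x}\,d\mathbf P\Big)^2 .
\end{equation}
For $m=0$ put $\Theta=1$. The first formula shows that $\Theta$ is symmetric and increasing in the measures. Replacing $Z$ by $ZF(x)$ in it gives
\begin{equation}\label{dirac}
\Theta(P_1,P_2,\dots,P_m)\le\rho_n\Theta(P_2,\dots,P_m)\quad\text{if $P_1$ is a unit point mass.}
\end{equation}

\medskip\noindent{\it Step 2: the population bound.}
We show that
\begin{equation}\label{pop}
\Theta(nP_X,\dots,nP_X)\to0\qquad\text{for }1\le m\le2k.
\end{equation}
By (b) and \eqref{Theta}, it suffices to prove that $n^mE\langle h,F_0^{\otimes m}\rangle^2\to0$ uniformly over symmetric $h$ in the unit ball of $H^{\otimes m}$.

Given $B$, the function $F_0$ is a Gaussian element of $H$ with covariance operator
\[
\Sigma_B=a^2\int\mathbf e_{B,t}\otimes\bar{\mathbf e}_{B,t}\,\nu(dt),\qquad\mathbf e_{B,t}(x)=\exp(it^\top B^\top x-\|B^\top x\|^2/2).
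\]
Since $I_p\preceq I_p+BB^\top+B'B'^\top\preceq3I_p$, Gaussian integration gives
\[
|\langle\mathbf e_{B,t},\mathbf e_{B',t'}\rangle|\le\exp(-\|Bt-B't'\|^2/6).
\]
By Schur's test, an average of rank one operators $\mathbf e\otimes\bar{\mathbf e}$ has norm at most $\sup_{\mathbf e}E_{\mathbf e'}|\langle\mathbf e,\mathbf e'\rangle|$. The density of $\nu$ is at most $CL^{-q}$. For random $B$ and $t\sim\nu$, the density of $Bt$ in $\RR^p$ is at most $CL^{-p}$. Consequently
\begin{equation}\label{three}
\|\Sigma_B\|\le Ca^2L^{-q},\quad\|E\Sigma_B\|\le Ca^2L^{-p},\quad
\tr(\Sigma_B\Sigma_{B'})\le Ca^4L^{-q}\Gamma_{L/2}(\cV,\cV'),
\end{equation}
where $\cV$ and $\cV'$ are the column spaces of $B$ and $B'$. For the last bound, note that
\[
\int\exp(-\|Bt-B't'\|^2/3)\,\nu(dt')\le CL^{-q}\exp\{-\dist(Bt,\cV')^2/3\},
\]
and that $\|t\|\ge L$ on the support of $\nu$.

By Isserlis' formula, $E\{\langle h,F_0^{\otimes m}\rangle^2|B\}$ is a sum of a bounded number of terms
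\[
\langle h_{B,j},\Sigma_B^{\otimes(m-2j)}h_{B,j}\rangle,\qquad0\le2j\le m .
\]
Here $h_{B,j}$ is $h$ with $j$ pairs of arguments integrated against the kernel of $\Sigma_B$. Put
\[
v=na^2L^{-q},\qquad O_0=L^{q-p},\qquad O_j=L^{qj}\Lambda_j(L)\quad(j\ge1).
\]
We claim that $n^m$ times the expectation of the $j$th term is at most $Cv^mO_j$. For $j=0$, use $\Sigma_B^{\otimes m}\preceq\|\Sigma_B\|^{m-1}\Sigma_B\otimes I$ and the first two bounds in \eqref{three}. For $j\ge1$ the term is at most $\|\Sigma_B\|^{m-2j}\|h_{B,j}\|^2$. Apply Schur's test to the vectors $\Sigma_B^{\otimes j}\in H^{\otimes2j}$, and then Lemma \ref{geometry}. This gives
\[
E\|h_{B,j}\|^2\le\sup_BE_{B'}\{\tr(\Sigma_B\Sigma_{B'})\}^j\le C(a^4L^{-q})^j\Lambda_j(L),
\]
which proves the claim.

It remains to check that $v^mO_j\to0$. By \eqref{rate},
\[
v^{2k}O_k=(na^2)^{2k}L^{-kd_k}(\log L)^{\iota_k}\asymp(a/\rho_n)^{4k}\to0 .
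\]
For $j\ge1$ the exponent of $L$ in $O_j$ is $\max_rr(j-p+2q-r)$, with $r$ as in \eqref{dk}. It is strictly increasing in $j$ because $r\ge1$. Also $O_0\le O_1=L^{2q-p}$. There are three cases.
\begin{itemize}
\item If $v\ge1$, then $v^mO_j\le Cv^{2k}O_k$.
\item If $v<1$ and $j\ge1$, then $v^mO_j\le v^{2j}O_j\le C(v^{2k}O_k)^{j/k}$, by Lemma \ref{geometry} and Jensen's inequality.
\item If $v<1$ and $j=0$, then $v^mO_0\le vO_0\le(v^2O_1)^{1/2}$, and the previous bound applies.
\end{itemize}
This proves \eqref{pop}.

\medskip\noindent{\it Step 3: the bound for the observed design.}
For $I\subset\{1,\dots,n\}$ put $F_I=\prod_{i\in I}F(x_i)$. Let $\Theta_{m,n}$ be the operator norm of the matrix $(E_FF_IF_J)_{|I|=|J|=m}$, where only $F$ is integrated. It equals the norm of $\sum_{|I|=m}F_I\otimes F_I$. We show that
\begin{equation}\label{emp}
E\Theta_{m,n}\to0\qquad\text{for }1\le m\le2k .
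\end{equation}

Let $\vartheta_{i,j}$ be the mean of $\Theta$ when $j$ of its arguments are $nP_X$ and the other $i$ are the counting measures of independent samples of size $n$ from $P_X$. Colour the indices $1,\dots,n$ independently and uniformly with $m$ colours. A set of size $m$ receives all the colours with probability $m!/m^m$. Convexity of the norm and monotonicity of $\Theta$ give $E\Theta_{m,n}\le m^m\vartheta_{m,0}$.

We remove one sample at a time, using the argument of Rudelson (1999). Condition on all the samples but one. The operator defining $\Theta$ is then a sum $\mathbf S=\sum_{l=1}^n\mathbf Z_l$ of i.i.d.\ positive operators, with $\tr\mathbf S\le n^{2k}$. By \eqref{dirac}, $\|\mathbf Z_l\|\le\rho_n\Theta'$, where $\Theta'$ is the value of $\Theta$ at the remaining arguments. Hence $\sum_l\mathbf Z_l^2\preceq\rho_n\Theta'\mathbf S$. For $t=\lceil\log n\rceil$,
\[
(\tr\mathbf S^t)^{1/t}\le(\tr\mathbf S)^{1/t}\|\mathbf S\|^{1-1/t}\le C(1+\|\mathbf S\|).
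\]
Symmetrization and \eqref{NCK} give, conditionally,
\[
E\|\mathbf S\|\le\|E\mathbf S\|+C\{\rho_n\Theta'\log n\}^{1/2}(1+E\|\mathbf S\|)^{1/2}.
\]
Taking expectations and using the Cauchy--Schwarz inequality,
\[
\vartheta_{i,j}\le\vartheta_{i-1,j+1}+C\{\rho_n\log n\cdot\vartheta_{i-1,j}\}^{1/2}(1+\vartheta_{i,j})^{1/2}.
\]
Now $\rho_n\log n\to0$ and $\vartheta_{0,0}=1$, while $\vartheta_{0,j}\to0$ for $1\le j\le2k$ by \eqref{pop}. Induction on $i$ shows that $\vartheta_{i,j}\to0$ whenever $1\le i+j\le2k$. This proves \eqref{emp}.

\medskip\noindent{\it Step 4: the coupling.}
Let $y_1,\dots,y_n$ be independent standard normal variables, independent of the predictors, of $F$ and of $\omega$. The sample $\{(x_i,y_i)\}$ has a law in $\cH_0$ with $\theta=0$. Write $y_i=|y_i|\zeta_i$ and $\beta_i=\sqrt{\pi/2}\,F(x_i)$. For large $n$ we have $|\beta_i|\le1$. Independently for each $i$, let $\zeta_i'=\sign\beta_i$ with probability $|\beta_i|$, and $\zeta_i'=\zeta_i$ otherwise. Set $y_i'=|y_i|\zeta_i'$.

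Given $F$, the pairs $(x_i,y_i')$ are i.i.d.\ with $E(y_i'|x_i)=F(x_i)$ and $E(y_i'^2|x_i)=1$. On $\mathcal E$ their law belongs to $\cH_1(q,s,\rho_n')$.

Let $T$ be a polynomial of degree at most $2k$ in the responses, with coefficients depending on $x=(x_1,\dots,x_n)$ and $\omega$. Let $T'$ be its value at $y'$. A set as a subscript of $\zeta$, $\zeta'$, $\bar\zeta$ or $\beta$ denotes a product. Then
\[
T=\sum_{|I|\le2k}c_I\zeta_I,\qquad T'=\sum_{|I|\le2k}c_I\zeta_I',
\]
with the same coefficients $c_I$, which depend only on $(x,|y|,\omega)$. Put $\bar\zeta_i=\zeta_i'-\beta_i$. Expanding the products gives
\[
T'-T=\sum_{I\ne\emptyset}c_I(\bar\zeta_I-\zeta_I)+\sum_Ib_I\bar\zeta_I,\qquad
b_I=\sum_{J\ne\emptyset,\ J\cap I=\emptyset}c_{I\cup J}\,\beta_J .
\]
Given $(x,|y|,\omega,F)$, the pairs $(\zeta_i,\bar\zeta_i)$ are independent and centered, with $E\bar\zeta_i^2\le1$ and $E\zeta_i\bar\zeta_i=1-|\beta_i|$. So the terms within each of the two sums are orthogonal, and
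\[
E(\bar\zeta_I-\zeta_I)^2\le2-2\prod_{i\in I}(1-|\beta_i|)\le C\rho_n^{1/2}.
\]
Split $b_I$ according to $m=|J|$ and integrate over $F$, which is independent of the $c_I$. Each nonempty set arises as $I\cup J$ in at most $2^{2k}$ ways, so
\[
E_F\sum_Ib_I^2\le C\sum_{m=1}^{2k}\Theta_{m,n}\sum_{I\ne\emptyset}c_I^2 .
\]
Since $\sum_{I\ne\emptyset}c_I^2=\operatorname{Var}(T\mid x,|y|,\omega)$, we conclude that
\begin{equation}\label{couple}
E\{(T'-T)^2\mid x,\omega\}\le\epsilon_n(x)\operatorname{Var}(T\mid x,\omega),\qquad
\epsilon_n(x)=C\Big(\rho_n^{1/2}+\sum_{m=1}^{2k}\Theta_{m,n}\Big).
\end{equation}
The quantity $\epsilon_n$ does not depend on $T$, and $E\epsilon_n\to0$ by \eqref{emp}.

\medskip\noindent{\it Step 5: conclusion.}
Condition on $(x,\omega)$. If $T$ is the zero polynomial, the signs of $T$ and $T'$ agree. Otherwise they can differ only if $|T|\le|T'-T|$. By \eqref{CW}, \eqref{couple} and Chebyshev's inequality, for every $t>0$,
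\begin{equation}\label{signs}
\PP(\sign T\ne\sign T')\le Ct^{1/(2k)}+t^{-2}E\epsilon_n .
\end{equation}
The left side therefore tends to zero uniformly in $T$. By a union bound over the $N$ polynomials, $\phi_n$ takes the same value on both samples with probability tending to one. Since $\PP(\mathcal E)\to1$, the power averaged over $F$ given $\mathcal E$ is at most the null rejection probability plus $o(1)$. The infimum of the power is no larger than this average.
\end{proof}

\begin{rem}\label{scope}
Step 5 is unaffected if, on both samples, $T$ is perturbed by a term that is $o_p$ of its conditional null standard deviation. This covers studentization by an estimate of that standard deviation which is ratio-consistent on both samples. Also, because \eqref{signs} is uniform in $T$, the wild bootstrap $p$-values of the two samples differ by $o_p(1)$ for any number of resamples.
\end{rem}

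\begin{proof}[Proof of Theorem \ref{main}, part 2]
Theorem \ref{nullthm} provides $c_\alpha$. By Lemma \ref{expansion}(i), it suffices to show that $\mu\ge c(\delta/\rho_n)^{2k}$ whenever $\delta/\rho_n$ exceeds a constant. Write $L=L_n$.

We first bound $\|w_n^\dagger\|$. For independent uniform $\cV$ and $\cV'$, Plancherel's identity gives
\[
\|w_\lambda\|^2\le C\int w_\lambda^2\,du_1\cdots du_k=C\,E\operatorname{vol}\{\cD(\cV,\lambda)\cap\cD(\cV',\lambda)\}^k .
\]
Let $\lambda\ge4$, let $\xi$ lie in the intersection, and let $t$ be its projection on $\cV$. Then $\|\xi-t\|\le2$, $\lambda/2\le\|t\|\le2\lambda$ and $\dist(t,\cV')\le4$. So the volume is at most $C\lambda^q\Gamma_\lambda(\cV,\cV')$. Lemma \ref{geometry} gives $\|w_\lambda\|^2\le C\lambda^{qk}\Lambda_k(\lambda)$, and this bound is trivial for $\lambda=2$. Since $d_k\ge1$, the last terms dominate in the following sum:
\begin{equation}\label{norm}
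\|w_n^\dagger\|\le C\sum_{\lambda\le2L}\Big(\frac L\lambda\Big)^{k/4}\frac{\lambda^{kd_k/2}}{(\log\lambda)^{\iota_k/2}}
\le\frac{CL^{kd_k/2}}{(\log L)^{\iota_k/2}}\le C(n\rho_n^2)^k .
\end{equation}

We now bound $M$ from below. Here $Q_{\cV,\lambda}=\int_{\cD(\cV,\lambda)}|\Psi|^2$. Let $m_\lambda$ be the integral of $|\Psi|^2$ over the part of $\cD(\cV_0,\lambda)$ where $\dist(\xi,\cV_0)\le1$. If $\delta\ge C_1^s\rho_n$, Lemma \ref{mass} gives $\sum_{\lambda\le2L}m_\lambda\ge c\delta^2$.

Let $\mathcal O$ be a uniform orthogonal transformation of $\cV_0$, extended by the identity on $\cV_0^\perp$. Take $\lambda\ge4$ and $\xi$ in the set defining $m_\lambda$. Then $\dist(\mathcal O\xi,\cV)\le1+2\lambda\dist(U,\cV)$, where $U$ is uniform on the unit sphere of $\cV_0$. Hence $\mathcal O\xi\in\cD(\cV,\lambda)$ with probability at least $\Gamma_{2\lambda}^-(\cV_0,\cV)$. As $\mathcal O^{-1}\cV$ is again uniform, Jensen's inequality and Lemma \ref{geometry} give
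\[
E_\cV Q_{\cV,\lambda}^k\ge E_\cV\big(E_{\mathcal O}Q_{\mathcal O^{-1}\cV,\lambda}\big)^k
\ge m_\lambda^k\,E(\Gamma_{2\lambda}^-)^k\ge c\,m_\lambda^k\Lambda_k(\lambda).
\]
The resulting bound is trivial for $\lambda=2$. Because $\sum_{\lambda\le2L}(\lambda/L)^{1/4}\le C$,
\[
M\ge c\sum_{\lambda\le2L}\{(L/\lambda)^{1/4}m_\lambda\}^k\ge c\Big(\sum_{\lambda\le2L}m_\lambda\Big)^k\ge c\,\delta^{2k}.
\]
Together with \eqref{norm}, this gives $\mu\ge c(\delta/\rho_n)^{2k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bridge}]
By Lemma \ref{expansion}(ii) and Markov's inequality, the bootstrap critical value is $O_p(1)$ uniformly over the alternatives. By Lemma \ref{expansion}(i), it suffices to show that $n^kM\to\infty$. In the representation \eqref{rep}, $Q_b$ is the integral of $|\Psi|^2$ against the $N(0,\Omega)$ density, where $\Omega=A+A_0^\top A_0$.

In part 1, $\Psi$ is $\delta_n$ times a fixed nonzero continuous function. So $n^kM=c(n\delta_n^2)^k$, with $c>0$ depending on $\ell$.

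In part 2, let $L=C_1\delta^{-1/s}$, which is at least one because $\delta\le R$. The mixing measure is invariant under orthogonal conjugation, so we may take $\cV_0$ to be the span of the first $q$ coordinates. Let $D$ be the diagonal matrix whose first $q$ entries $D_i$ equal $L$ and whose other entries equal one. Restrict the integral to
\[
D^2\preceq A\preceq2D^2,\qquad|(A_0)_{ij}|\le\min(D_i,D_j).
\]
The substitution $A=DA'D$ has Jacobian $(\det D)^{p+1}$, so the first set has measure $c(\det D)^\gamma=cL^{q\gamma}$. The second has measure $cL^{q(q-1)/2}$. On their product, $D^2\preceq\Omega\preceq CD^2$. The $N(0,\Omega)$ density is therefore at least $cL^{-q}$ on the domain in Lemma \ref{mass}, and $Q_b\ge c\delta^2L^{-q}$. It follows that
\[
M\ge c\,\delta^{2k}L^{-qk+q\gamma+q(q-1)/2}=c\,\delta^{2k}L^{-q(k+p-q+\eta)/2}.
\]
Since $k\ge p-1$, we have $q(k+p-q+\eta)/k=d_k+q\eta/k$. Hence
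\[
n^kM\ge c\big\{n\,\delta^{(4s+d_k+q\eta/k)/(2s)}\big\}^k ,
\]
which tends to infinity uniformly over $\delta\ge\rho_n'$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bierens, H. J. (1982). Consistent model specification tests. {\it J. Econometrics} 20, 105--134.

Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. {\it Math. Ann.} 319, 1--16.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. {\it Math. Res. Lett.} 8, 233--248.

Diakonikolas, I., Harsha, P., Klivans, A., Meka, R., Raghavendra, P., Servedio, R. A. and Tan, L.-Y. (2010). Bounding the average sensitivity and noise sensitivity of polynomial threshold functions. {\it Proc. STOC 2010}.

Diakonikolas, I., Kane, D. M., Liu, S. and Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. {\it Proc. FOCS 2025}.

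Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. {\it Ann. Statist.} 11, 739--745.

Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. {\it Econometric Theory} 22, 1030--1051.

Escanciano, J. C. (2009). On the lack of power of omnibus specification tests. {\it Econometric Theory} 25, 162--194.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. {\it Econometric Theory} 18, 1139--1171.

Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. {\it Ann. Statist.} 33, 840--870.

Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. {\it J. R. Stat. Soc. B} 78, 1013--1035.

H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. {\it Ann. Statist.} 21, 1926--1947.

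He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. {\it Ann. Statist.} 49, 154--181.

Hsieh, J.-T., Kane, D. M., Kothari, P. K., Li, J., Mohanty, S. and Tiegel, S. (2026). Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

James, A. T. (1954). Normal multivariate analysis and the orthogonal group. {\it Ann. Math. Statist.} 25, 40--75.

Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Lavergne, P. and Patilea, V. (2008). Breaking the curse of dimensionality in nonparametric testing. {\it J. Econometrics} 143, 103--122.

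Lavergne, P. and Patilea, V. (2012). One for all and all for one: regression checks with many regressors. {\it J. Bus. Econom. Statist.} 30, 41--52.

Li, L. and Zhu, L. (2017). Specification testing for regressions: an approach bridging between local smoothing and global smoothing methods. arXiv:1710.05263.

Muirhead, R. J. (1982). {\it Aspects of Multivariate Statistical Theory}. Wiley.

Rudelson, M. (1999). Random vectors in the isotropic position. {\it J. Funct. Anal.} 164, 60--72.

Sang, S., Lin, S.-B. and Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.

Stute, W. (1997). Nonparametric model checks for regression. {\it Ann. Statist.} 25, 613--641.

Takeishi, S. (2026). Gradient descent updates for a projection-based test of regression specification. arXiv:2612.40192.

Zhang, Y., Wang, R. and Shao, X. (2023). Adaptive testing for high-dimensional data. arXiv:2303.08197.

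Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. {\it J. Econometrics} 75, 263--289.

\endgroup
\end{document}
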